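\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\slope}{\operatorname{sl}}
\begin{document}
\title{Sharp Tail Bounds for Set-to-Set Matching with Negative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Set-to-set matching models are trained by comparing observed pairs of sets with sampled negative pairs.
Kimura bounded the probability of a large generalization error for one fixed score function in an RKHS ball.
We determine the worst case of this probability up to an absolute constant factor, for all numbers of positive and negative examples and all errors up to a quarter of the maximal range of the loss.
Our upper bound is uniform over the ball and over all Lipschitz losses, while the matching lower bound uses one function and one loss.
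Thus uniform convergence costs only a constant factor in probability, in any dimension.
We also treat negatives obtained by recombining the positive pairs, and find the optimal variance constant $(9+6\sqrt3)/4$.
\end{abstract}

\section{Introduction}
Set-to-set matching asks for a score that tells how well two sets of items fit together.
Usually only matching pairs are recorded, so the score is trained against negative pairs sampled by the learner~\cite{saito}.
Kimura~\cite{kimura} studied how the generalization error depends on the sample size $m$ and the fraction $\alpha$ of positives.
For an $L$-Lipschitz loss, a kernel bounded by $\kappa^2$ and an error level $\epsilon$, put
\begin{align}\label{eq:t}
t\coloneqq\frac{\epsilon\sqrt{\alpha(1-\alpha)m}}{L\kappa r}.
\end{align}
For one fixed function of RKHS norm at most $r$, Theorem~2 of~\cite{kimura} bounds the probability of an error of at least $\epsilon$ by $2e^{-\alpha(1-\alpha)t^2/2}$ (we restore a minus sign missing there).

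Known tools improve this in two ways.
For a fixed function, bounded differences give $2e^{-t^2/2}$~\cite{mcdiarmid,agarwal}.
Martingale refinements add a factor of order $1/t$~\cite{pinelis06} or improve the exponent~\cite{rio}.
For the whole ball, the standard method combines a bound on the expected supremum~\cite{bartlett,usunier,clemencon,maurer,boedihardjo} with concentration around that expectation.
This gives $e^{-(t-C_0)^2/2}$ for $t\ge C_0$, which exceeds the fixed-function bound by the unbounded factor $te^{C_0t}$.
The method cannot avoid the shift $C_0$, because the expected supremum really is of that order.

We show that this loss does not occur, and we identify the true tail.
For an explicit function $I_\alpha$, the worst-case probability is of order
\begin{align*}
\frac{1}{1+t}\exp\Big\{-mI_\alpha\Big(\frac{\epsilon}{L\kappa r}\Big)\Big\}\ \le\ \frac{e^{-t^2/2}}{1+t}\qquad(0<\epsilon\le L\kappa r),
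\end{align*}
both for a single function and for the supremum over all functions and all Lipschitz losses (Theorem~\ref{thm:main}).
This is an infinite-dimensional counterpart of the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{dkw}.
Unshifted dimension-free bounds are classical for norms of sums in Hilbert space~\cite{pinelis94}, which correspond to linear losses.
We know of none with the sharp exponent for nonlinear losses.
We then drop the independence between positives and negatives on which the proof in~\cite{kimura} relies (Theorem~\ref{thm:rec}).

\section{Preliminaries}
We write $Z=(\mathcal X,\mathcal Y)$ for a pair of finite sets of feature vectors.
Let $K$ be a measurable kernel on such pairs with separable RKHS $\mathfrak R_K$.
Let $\kappa=\sup_Z\sqrt{K(Z,Z)}\in(0,\infty)$ and $\mathcal F_r=\{f\in\mathfrak R_K:\|f\|_K\le r\}$.
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

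\subsection{Set-to-set matching with negative sampling}
The sample $S$ consists of $m^+\ge1$ pairs $Z_i^+\sim p^+$ and $m^-\ge1$ pairs $Z_j^-\sim p^-$.
Their empirical measures are $\hat p^+$ and $\hat p^-$.
We put $m=m^++m^-$ and $\alpha=m^+/m$.

\begin{definition}[Uniform generalization error]
For a loss $\varphi:\mathbb R\to\mathbb R$, let
\begin{align*}
R_\varphi(f)&\coloneqq\E_{(Z^+,Z^-)\sim p^+\otimes p^-}\big[\varphi(f(Z^+)-f(Z^-))\big],\\
\hat R_\varphi(f;S)&\coloneqq\frac1{m^+m^-}\sum_{i,j}\varphi(f(Z_i^+)-f(Z_j^-)).
\end{align*}
We let $\Delta(S)$ be the supremum of $|\hat R_\varphi(f;S)-R_\varphi(f)|$ over all $f\in\mathcal F_r$ and all $L$-Lipschitz $\varphi$.
\end{definition}
Convexity of $\varphi$ is not required. Note that $\Delta(S)\le4L\kappa r$.

\subsection{The rate function}
\begin{definition}[Rate function]
Let $\Lambda(0)=0$ and, for $\lambda,x>0$,
\begin{align*}
\Lambda(\lambda)&\coloneqq\lambda\coth\lambda-1+\log\frac{\sinh\lambda}{\lambda},\qquad \mu_\lambda\coloneqq\frac1\lambda-\coth\lambda,\\
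I_\alpha(x)&\coloneqq\sup_{s\ge0}\Big\{sx-\alpha\Lambda\Big(\frac s\alpha\Big)-(1-\alpha)\Lambda\Big(\frac s{1-\alpha}\Big)\Big\}.
\end{align*}
\end{definition}
Up to scaling, $\Lambda$ is the function in Rio's form of McDiarmid's inequality~\cite{rio}.
If $\sigma\in\{-1,1\}$ is a random sign with mean $\mu$, direct substitution gives
\begin{align}\label{eq:sign}
\E e^{\lambda(\sigma-\mu)}=e^{-\lambda\mu}(\cosh\lambda+\mu\sinh\lambda)=e^{\Lambda(\lambda)}(1+z)e^{-z},\quad z=\lambda(\mu-\mu_\lambda).
\end{align}
So $\Lambda(\lambda)$ is the largest log-moment generating function of a centered sign, and it is attained at $\mu=\mu_\lambda$.
In particular $\Lambda$ is convex and nonnegative.
Also $\Lambda(\lambda)<\lambda^2/2$ for $\lambda>0$, since each of these log-moment generating functions has second derivative less than $1$ except at one point.
From the explicit formulas, $\Lambda(\lambda)=\lambda^2/2-\lambda^4/36+O(\lambda^6)$, $\Lambda'(2)>1$, and
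\begin{align}\label{eq:facts}
\Lambda'(\lambda)\asymp\lambda,\qquad \lambda/4\le-\mu_\lambda\le0.54\qquad(0<\lambda\le2).
\end{align}

\section{Tail bound for a single sample}
Let $\mathbb B$ be the closed unit ball of a nonzero separable Hilbert space, and let $X,X_1,\dots,X_n$ be i.i.d.\ in $\mathbb B$.

\begin{definition}[Ridge class]
Let $\Psi$ be the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$, and let $\mathcal H=\{\psi(\langle w,\cdot\rangle):w\in\mathbb B,\ \psi\in\Psi\}$.
For a nonempty $\mathcal G\subseteq\mathcal H$ and a unit vector $\omega$, put
\begin{align*}
W(\mathcal G)\coloneqq\sup_{h\in\mathcal G}\sum_{i=1}^n\big(h(X_i)-\E h(X)\big),\qquad
\slope_\omega(h)\coloneqq\frac{h(\omega)-h(-\omega)}2.
\end{align*}
\end{definition}
The class $\mathcal H$ is separable in the supremum norm, so these suprema are measurable.
We write $W=W(\mathcal H)$. Then $W/n$ is the max-sliced $1$-Wasserstein distance between the law of $X$ and its empirical measure.

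We will sort the functions by their slope in one well-chosen direction.
Functions of slope about $1-\gamma$ have expected supremum $O(\sqrt{\gamma n})$, and they lose a fraction of order $\gamma$ of the largest possible exponent.
The second effect pays for the first.
Localizing near the point of largest variance is a classical idea for Gaussian and empirical processes~\cite{tal88,tal94}.

\begin{lemma}\label{lem:geo}
Let $h\in\mathcal H$ and $x,x'\in\mathbb B$ satisfy $h(x)-h(x')\ge2-\gamma$.
Then $h=\psi(\langle w,\cdot\rangle)$ for some $w\in\mathbb B$ and $\psi\in\Psi$ with $\langle w,x\rangle\ge1-\gamma$ and $\|\psi-\mathrm{id}\|_\infty\le2\gamma$.
Moreover, for every unit vector $\omega$,
\begin{align}\label{eq:geo}
1-|\slope_\omega(h)|\le4\gamma+2(1-|\langle x,\omega\rangle|).
\end{align}
\end{lemma}
\begin{proof}
Replacing $(w,\psi)$ by $(-w,\psi(-\,\cdot))$ if necessary, assume $a\coloneqq\langle w,x\rangle\ge a'\coloneqq\langle w,x'\rangle$.
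Then $a-a'\ge2-\gamma$, so $a\ge1-\gamma$.
The function $\mathrm{id}-\psi$ is nondecreasing and vanishes at $0$.
Its total increase is
\begin{align*}
2-\psi(1)+\psi(-1)\le\gamma+(1-a)+(1+a')\le2\gamma,
\end{align*}
which proves the first claim.

For \eqref{eq:geo}, assume $\langle x,\omega\rangle=1-\zeta\ge0$.
Then $\|w+\omega\|\ge2-\gamma-\zeta$, and
\begin{align*}
2+2\langle w,\omega\rangle\ge\|w+\omega\|^2\ge4\|w+\omega\|-4\ge4-4(\gamma+\zeta).
\end{align*}
Hence $\slope_\omega(h)\ge\langle w,\omega\rangle-2\gamma\ge1-4\gamma-2\zeta$.\qed
\end{proof}

The case $\gamma=2$ of the next lemma is due to Boedihardjo~\cite{boedihardjo}. We need a localized version.

\begin{lemma}\label{lem:mean}
Let $\gamma>0$. If $\slope_\omega(h)\ge1-\gamma$ for all $h\in\mathcal G$, then $\E W(\mathcal G)\le C\sqrt{\gamma n}$.
In particular, $\E W\le C\sqrt n$.
\end{lemma}
\begin{proof}
We may assume $\gamma\le2$.
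By Lemma~\ref{lem:geo} with $x=\omega$ and $x'=-\omega$, every $h\in\mathcal G$ has a representation with $\|w-\omega\|\le2\sqrt\gamma$ and $\psi\in\Psi'\coloneqq\{\psi\in\Psi:\|\psi-\mathrm{id}\|_\infty\le4\gamma\}$.

Put $\delta_j=8\gamma2^{-j}$.
By the usual grid approximation of Lipschitz functions, for each $j\ge1$ the set $\Psi'$ has a partition into at most $e^{C/\delta_j}$ cells of diameter at most $\delta_j$.
Attach an independent standard Gaussian to every cell of every partition.
Let $g_j(\psi)$ be the one attached to the level-$j$ cell of $\psi$, and put $Y_\psi=\sum_{j\ge1}\delta_{j-1}g_j(\psi)$.
Two functions at distance in $(\delta_j,\delta_{j-1}]$ lie in different level-$j$ cells. Therefore
\begin{align*}
\E(Y_\psi-Y_{\psi'})^2\ge2\|\psi-\psi'\|_\infty^2,\qquad
\E\sup_{\psi}Y_\psi\le\sum_{j\ge1}\delta_{j-1}\sqrt{2C/\delta_j}\le C\sqrt\gamma.
\end{align*}

Let $g_1',\dots,g_n'$ be further independent standard Gaussians, and condition on the sample.
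The process $\sum_ig_i'\psi(\langle w,X_i\rangle)$ has mean squared increments at most $2\sum_i\langle w-w',X_i\rangle^2+2n\|\psi-\psi'\|_\infty^2$.
These are at most the mean squared increments of
\begin{align*}
\sqrt2\,\Big\langle w-\omega,\sum_ig_i'X_i\Big\rangle+\sqrt n\,Y_\psi .
\end{align*}
By the Sudakov--Fernique inequality, the first process has no larger expected supremum than the second, for which it is at most $C\sqrt{\gamma n}$.
Gaussian symmetrization, $\E W(\mathcal G)\le\sqrt{2\pi}\,\E\sup_{h\in\mathcal G}\sum_ig_i'h(X_i)$, completes the proof.\qed
\end{proof}

Fix $0<\lambda\le2$ and write $M=e^{\Lambda(\lambda)}\in[1,e^2]$.
For a $1$-Lipschitz function $u:\mathbb B\to[-1,1]$, put $\bar u=u(X)-\E u(X)$ and define its \emph{deficit} $D(u)$ by
\begin{align*}
\E e^{\lambda\bar u}=M\big(1-\lambda^2D(u)\big).
\end{align*}
The next lemma shows that all functions of small deficit are governed by one direction and one random sign.

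\begin{lemma}\label{lem:stab}
There are a unit vector $\omega$ and a random variable $\xi$, depending only on the law of $X$, such that $\xi$ is a random sign with mean in $[-3/4,0]$ minus that mean, and the following hold for every $1$-Lipschitz $u:\mathbb B\to[-1,1]$.
\begin{enumerate}
\item[(a)] Let $\gamma\ge0$, and let $\mathcal G\subseteq\mathcal H$ be nonempty with $|\slope_\omega|\le1-\gamma$ on $\mathcal G$. If
\begin{align}\label{eq:dom}
u(x)-u(x')\le\sup_{h\in\mathcal G}\big(h(x)-h(x')\big)\quad\text{for all }x,x'\in\mathbb B,
\end{align}
then $D(u)\ge c\gamma$.
\item[(b)] For every $V\in C^3(\mathbb R)$,
\begin{align*}
|\E V(\lambda\bar u)-\E V(\lambda\xi)|\le C\lambda^2D(u)\max_{[-4,4]}\big(|V''|+|V'''|\big).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega$ be a unit vector maximizing $\E|\langle X,\omega\rangle|$.
It exists by weak compactness of $\mathbb B$, dominated convergence and homogeneity.
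Let $\sigma\in\{-1,1\}$ be the sign of $\langle X,\omega\rangle$.
Negating both $\omega$ and $\sigma$ if necessary, assume $\nu\coloneqq\E\sigma\le0$.
If $\nu\ge-3/4$, put $\xi=\sigma-\nu$. Otherwise let $\xi$ be a symmetric sign.

Put $\mu=\E u(X)$ and $\eta=\E(1-|u(X)|)$.
Strong convexity gives, for $|y|\le1$,
\begin{align}\label{eq:chord}
e^{\lambda y}\le\cosh\lambda+y\sinh\lambda-\tfrac12\lambda^2e^{-\lambda}(1-y^2).
\end{align}
Combining this with \eqref{eq:sign} and with $1-(1+z)e^{-z}\ge cz^2$ for $|z|\le4$, we get
\begin{align}\label{eq:def}
D(u)\ge c\big(\eta+(\mu-\mu_\lambda)^2\big).
\end{align}
In (b), both variables are centered and bounded by $2$.
So we may assume that $V(0)=V'(0)=0$ and that the maximum is at most $1$.
Then $|V'(y)|\le|y|$ on $[-4,4]$.

Let $c_1$ be a sufficiently small absolute constant.
If $D(u)\ge c_1$, then (a) holds because $\gamma\le1$, and (b) holds because its left side is at most $4\lambda^2$.
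Assume from now on that $D(u)<c_1$.

Let $\sigma_u$ be the sign of $u(X)$.
By \eqref{eq:facts} and \eqref{eq:def}, $|\E\sigma_u|\le|\mu|+\eta\le0.6$, so each value of $\sigma_u$ has probability at least $1/5$.
Let $X_+,X_-$ be independent with the conditional laws of $X$ given $\sigma_u=1$ and $\sigma_u=-1$. Then
\begin{align}\label{eq:gap}
\E\big[2-u(X_+)+u(X_-)\big]\le5\eta.
\end{align}
For $x,x'\in\mathbb B$ we have
\begin{align*}
-\langle x,x'\rangle\ge\tfrac12\|x-x'\|^2-1\ge2\|x-x'\|-3\ge1-2\big(2-u(x)+u(x')\big).
\end{align*}
Hence $-\langle\E X_+,\E X_-\rangle\ge1-10\eta>0$.
For $\omega'=\E X_+/\|\E X_+\|$, both $\langle\E X_+,\omega'\rangle$ and $-\langle\E X_-,\omega'\rangle$ are therefore at least $1-10\eta$.
By the maximality of $\omega$,
\begin{align}\label{eq:align}
\E\big[\sigma\langle X,\omega\rangle\big]\ge\E\big[\sigma_u\langle X,\omega'\rangle\big]\ge1-10\eta.
\end{align}

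For (a), \eqref{eq:geo} and \eqref{eq:dom} give $\gamma\le4(2-u(x)+u(x'))+2(1-|\langle x,\omega\rangle|)$ for all $x,x'\in\mathbb B$.
Substitute $X_+,X_-$ and take expectations.
By \eqref{eq:gap}, \eqref{eq:align} and \eqref{eq:def}, $\gamma\le20\eta+100\eta\le CD(u)$.

For (b), \eqref{eq:align} shows that $\E\|X-\sigma\omega\|^2$ and $\E\|X-\sigma_u\omega'\|^2$ are at most $20\eta$.
So $\E\|\sigma\omega-\sigma_u\omega'\|^2\le80\eta$.
Let $\iota\in\{-1,1\}$ be the sign of $\langle\omega,\omega'\rangle$.
The last squared norm is at least $2$ whenever $\sigma_u\ne\iota\sigma$, and thus
\begin{align}\label{eq:close}
\E|u(X)-\iota\sigma|\le81\eta.
\end{align}
In particular $|\nu|\le3/4$, so $\xi=\sigma-\nu$.
As $|V'|\le2\lambda$ on $[-2\lambda,2\lambda]$, we obtain $|\E V(\lambda\bar u)-\E V(\iota\lambda\xi)|\le C\lambda^2\eta$.
This proves (b) if $\iota=1$.

If $\iota=-1$, it remains to bound $\E V_o(\lambda\xi)$, where $V_o(y)=V(y)-V(-y)$.
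The function $V_o$ is odd and satisfies $|V_o'(y)|\le y^2$ on $[-4,4]$.
We can couple $\xi$ with a symmetric sign $\sigma_0$ so that $\E|\xi-\sigma_0|\le2|\nu|$.
Hence $|\E V_o(\lambda\xi)|\le8\lambda^3|\nu|$.
Now \eqref{eq:close} gives $\big|\mu-|\nu|\big|\le81\eta$, so by \eqref{eq:facts} and \eqref{eq:def},
\begin{align*}
\lambda|\nu|\le4|\mu_\lambda||\nu|\le(|\nu|-\mu_\lambda)^2\le2(\mu-\mu_\lambda)^2+2(81\eta)^2\le CD(u).
\end{align*}
This completes the proof of (b).\qed
\end{proof}

\begin{theorem}[Tail bound for a single sample]\label{thm:one}
For all $n\ge1$, $0<\lambda\le2$ and $y\in\mathbb R$,
\begin{align}\label{eq:one}
\E e^{\lambda W}\le Ce^{n\Lambda(\lambda)},\qquad
\E\big[e^{\lambda W}1_{\{y\le\lambda W\le y+1\}}\big]\le\frac{Ce^{n\Lambda(\lambda)}}{1+\lambda\sqrt n}.
\end{align}
\end{theorem}
\begin{proof}
Take $\omega,\xi$ from Lemma~\ref{lem:stab}.
Let $\tilde\xi,\tilde\xi_1,\dots,\tilde\xi_n$ be i.i.d.\ with the law of $\xi$ reweighted by $e^{\lambda\xi}/\E e^{\lambda\xi}$.
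Call a positive function $G\in C^3(\mathbb R)$ \emph{flat} if $|G^{(j)}|\le\theta G$ for $j=1,2,3$.
Here $\theta\in(0,1]$ is an absolute constant fixed below.
Translates and averages of flat functions are flat.

First, consider one step.
For flat $G$, put $\bar G=\E G(\lambda\tilde\xi)$ and $V(y)=e^y(G(y)-\bar G)$, so that $\E V(\lambda\xi)=0$.
Since $\log G$ is $\theta$-Lipschitz, $G-\bar G$ and its first three derivatives are bounded by $C\theta\bar G$ on $[-4,4]$.
The same then holds for $V''$ and $V'''$.
By Lemma~\ref{lem:stab}(b), for $\theta$ small enough,
\begin{align}\label{eq:step}
\E\big[e^{\lambda\bar u}G(\lambda\bar u)\big]\le\bar G\big[M(1-\lambda^2D(u))+C\theta\lambda^2D(u)\big]\le Me^{-\lambda^2D(u)/2}\,\bar G.
\end{align}

Next, let $\mathcal G$ satisfy $|\slope_\omega|\le1-\gamma$, and put
\begin{align*}
N_i=\lambda\big(\E[W(\mathcal G)\mid X_1,\dots,X_i]-\E W(\mathcal G)\big).
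\end{align*}
Fix $X_1,\dots,X_{i-1}$, set $X_i=x$, and integrate $W(\mathcal G)$ over the remaining variables.
The resulting function of $x\in\mathbb B$ satisfies \eqref{eq:dom}.
It is therefore $1$-Lipschitz, and adding a constant turns it into a function $u$ with values in $[-1,1]$.
Conditionally, $N_i-N_{i-1}$ has the law of $\lambda\bar u$, and $D(u)\ge c\gamma$ by Lemma~\ref{lem:stab}(a).
With $G_i(y)=\E G(y+\lambda\sum_{j>i}\tilde\xi_j)$, inequality \eqref{eq:step} gives
\begin{align*}
\E\big[e^{N_i}G_i(N_i)\mid X_1,\dots,X_{i-1}\big]\le Me^{-c\lambda^2\gamma}e^{N_{i-1}}G_{i-1}(N_{i-1}).
\end{align*}
Iterating this for the translate $G(\cdot+\lambda\E W(\mathcal G))$ yields
\begin{align}\label{eq:shell}
\E\big[e^{\lambda W(\mathcal G)}G(\lambda W(\mathcal G))\big]\le M^n\exp\big\{\lambda\E W(\mathcal G)-cn\lambda^2\gamma\big\}\sup_yG_0(y).
\end{align}

Now put $\gamma_k=k^2/(n\lambda^2)$ for $k\ge0$, and cover $\mathcal H$ by the classes
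\begin{align*}
\mathcal G_k^\pm=\{h:\ \pm\slope_\omega(h)\ge0,\ \ \gamma_k\le1-|\slope_\omega(h)|<\gamma_{k+1}\}.
\end{align*}
Finitely many are nonempty, and $W$ always equals one of the corresponding $W(\mathcal G_k^\pm)$.
Lemma~\ref{lem:mean}, applied with $\pm\omega$, gives $\lambda\E W(\mathcal G_k^\pm)\le C(k+1)$.
Summing \eqref{eq:shell}, we get
\begin{align*}
\E\big[e^{\lambda W}G(\lambda W)\big]\le2M^n\sup_yG_0(y)\sum_{k\ge0}e^{C(k+1)-ck^2}\le CM^n\sup_yG_0(y).
\end{align*}

The choice $G\equiv1$ proves the first bound.
For the second, take the flat function $G(z)=1/\cosh(\theta(z-y)/6)$, which is at least $c$ on $[y,y+1]$.
The sign underlying $\tilde\xi$ has mean in $[-3/4,\tanh2]$.
So $\lambda\sum_j\tilde\xi_j$ is a shifted and scaled binomial variable, with lattice spacing $2\lambda$ and atoms of mass at most $C/\sqrt n$.
The sum of $G$ over any such lattice is at most $1+(2\lambda)^{-1}\int G\le C/\lambda$.
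Hence $\sup G_0\le\min\{1,C/(\lambda\sqrt n)\}$.\qed
\end{proof}

For arbitrary $\lambda>0$, the same martingale together with \eqref{eq:sign}, \eqref{eq:chord} and Lemma~\ref{lem:mean} gives the standard bound
\begin{align}\label{eq:rough}
\E e^{\lambda W}\le\exp\{n\Lambda(\lambda)+C\lambda\sqrt n\}.
\end{align}

\section{Sharp RKHS bound for set-to-set matching}
We take $\mathfrak R_K$ as the Hilbert space and regard $h\in\mathcal H$ as a function of $Z$ through the feature map $K(\cdot,Z)/\kappa\in\mathbb B$.
The following reduction needs no independence.

\begin{lemma}\label{lem:red}
For every sample $S$,
\begin{align*}
\Delta(S)\le L\kappa r\sup_{h,h'\in\mathcal H}T(h,h'),\qquad
T(h,h')\coloneqq\int h\,d(\hat p^+-p^+)+\int h'\,d(\hat p^--p^-).
\end{align*}
\end{lemma}
\begin{proof}
Put
\begin{align*}
A^+(Z)=\int\varphi(f(Z)-f(Z'))\,d\hat p^-(Z'),\quad A^-(Z')=\int\varphi(f(Z)-f(Z'))\,dp^+(Z).
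\end{align*}
Then $\hat R_\varphi(f;S)-R_\varphi(f)=\int A^+d(\hat p^+-p^+)+\int A^-d(\hat p^--p^-)$.
Both $A^+$ and $A^-$ are $L$-Lipschitz functions of $f(Z)=\kappa r\langle f/r,K(\cdot,Z)/\kappa\rangle$.
So, up to additive constants, they belong to $L\kappa r\mathcal H$.
Since $\mathcal H=-\mathcal H$, the claim follows.\qed
\end{proof}

\begin{theorem}[Sharp RKHS bound for set-to-set matching]\label{thm:main}
Let the $m$ pairs in $S$ be independent. Let $\epsilon>0$, $x=\epsilon/(L\kappa r)$, and let $t$ be as in \eqref{eq:t}.
\begin{enumerate}
\item[(i)] If $x\le1$, then for all $K,p^+,p^-$,
\begin{align*}
\PP\big[\Delta(S)\ge\epsilon\big]\le\frac{C}{1+t}\,e^{-mI_\alpha(x)}.
\end{align*}
\item[(ii)] For all $m^+,m^-,L,\kappa,r$ and $x\le1$, there are $K,p^+,p^-$, a function $f\in\mathcal F_r$ and a convex nonnegative $L$-Lipschitz loss $\varphi$ with
\begin{align*}
\PP\big[R_\varphi(f)-\hat R_\varphi(f;S)\ge\epsilon\big]\ge\frac{c}{1+t}\,e^{-mI_\alpha(x)}.
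\end{align*}
\item[(iii)] For every $\epsilon>0$ and all $K,p^+,p^-$,
\begin{align*}
\PP\big[\Delta(S)\ge\epsilon\big]\le\frac{C}{1+t}\exp\Big\{-\frac{\alpha(1-\alpha)m\epsilon^2}{2L^2\kappa^2r^2}\Big\}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is symmetric in the two samples, so assume $\alpha\le1/2$.
For $x\le1$, let $s$ attain the supremum in $I_\alpha(x)$, and put $\lambda_+=s/\alpha$ and $\lambda_-=s/(1-\alpha)$.
Then $x=\Lambda'(\lambda_+)+\Lambda'(\lambda_-)$.
Since $\Lambda'(2)>1$, we have $0<\lambda_-\le\lambda_+\le2$.
By \eqref{eq:facts}, $\lambda_+\asymp x$, and so
\begin{align*}
\lambda_-\sqrt{m^-}\le\tau\coloneqq\lambda_+\sqrt{m^+}\asymp t.
\end{align*}

(i) Let $W_+,W_-$ be the variables $W$ of the two samples. They are independent.
By Lemma~\ref{lem:red}, $\Delta(S)\ge\epsilon$ implies $U\coloneqq\lambda_+W_++\lambda_-W_-\ge msx$.
Apply the second bound in \eqref{eq:one} to $W_+$, conditionally on $W_-$, and then the first bound to $W_-$.
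For every $y$ this gives
\begin{align*}
\PP[y\le U\le y+1]\le e^{-y}\,\E\big[e^U1_{\{y\le U\le y+1\}}\big]\le\frac{C}{1+\tau}\,e^{m^+\Lambda(\lambda_+)+m^-\Lambda(\lambda_-)-y}.
\end{align*}
Summing over $y=msx+j$ for $j=0,1,\dots$ proves (i).

(ii) Let $\chi$ be a nonconstant function on pairs of sets with values in $\{-1,1\}$, and take
\begin{align}\label{eq:ex}
K(Z,Z')=\kappa^2\chi(Z)\chi(Z'),\quad f=\kappa r\chi,\quad\varphi(y)=L\max\{2\kappa r-y,0\}.
\end{align}
Then $\|f\|_K=r$ and $R_\varphi(f)-\hat R_\varphi(f;S)=L\kappa r\,T(\chi,-\chi)$.
Choose $p^\pm$ so that the signs $\chi(Z^+)$ and $-\chi(Z^-)$ have means $\mu_{\lambda_+}$ and $\mu_{\lambda_-}$.

We use Cram\'er's change of measure.
Put $Y=ms(T(\chi,-\chi)-x)$, and let $\mathbb Q$ have density proportional to $e^Y$.
By \eqref{eq:sign}, the probability in (ii) equals
\begin{align*}
\PP[Y\ge0]=e^{-mI_\alpha(x)}\,\E_{\mathbb Q}\big[e^{-Y}1_{\{Y\ge0\}}\big].
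\end{align*}
Under $\mathbb Q$ the signs remain independent, with means in $[-0.54,\tanh2]$.
Their means have increased by $\Lambda'(\lambda_\pm)$, because their centered log-moment generating functions touch $\Lambda$ from below at $\lambda_\pm$.
Thus $Y=Y_1+Y_2$, where $Y_1$ and $Y_2$ are $\lambda_+$ and $\lambda_-$ times the $\mathbb Q$-centered sums of the two groups of signs.

Suppose first that $\tau\ge\tau_0$, a large absolute constant. Then $m^+\ge\tau_0^2/4$.
By Chebyshev's inequality, $|Y_2|\le2\tau$ with probability at least $3/4$.
In that case, $[-Y_2,5-Y_2]$ lies in $[-3\tau,3\tau]$ and contains at least $1/\lambda_+$ points of the lattice of $Y_1$.
Each has mass at least $c/\sqrt{m^+}$, by the de Moivre--Laplace local limit theorem, which is uniform for success probabilities in a compact subset of $(0,1)$.
So $\mathbb Q[0\le Y\le5]\ge c/\tau$.

If $\tau<\tau_0$, we use $\E_{\mathbb Q}Y=0$, $\E_{\mathbb Q}Y^2\asymp\tau^2$ and $\E_{\mathbb Q}Y^4\le C\tau^4$.
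H\"older's inequality gives $\E_{\mathbb Q}\max\{Y,0\}=\frac12\E_{\mathbb Q}|Y|\ge c\tau$.
Hence $\mathbb Q[Y\ge0]\ge c$ by Cauchy--Schwarz, and $\mathbb Q[0\le Y\le C\tau_0]\ge c$ by Chebyshev.
In both cases (ii) follows.

(iii) The inequality $\Lambda(\lambda)\le\lambda^2/2$ gives $mI_\alpha(x)\ge t^2/2$, so (i) covers $x\le1$.
For $x>4$ the probability is zero.
For $1<x\le4$, use $s=\alpha(1-\alpha)x$ to define $\lambda_\pm$ and $U$.
Then $\lambda_+\in[1/2,4]$, so $\Lambda(\lambda_+)\le\lambda_+^2/2-c$ by compactness.
Markov's inequality and \eqref{eq:rough} give
\begin{align*}
\PP[U\ge msx]\le\exp\big\{-t^2/2-cm^++C\sqrt{m^+}\big\}\le\frac{Ce^{-t^2/2}}{1+t},
\end{align*}
where the last step uses $t\le4\sqrt{m^+}$.\qed
\end{proof}

\begin{remark}
The supremum in Lemma~\ref{lem:red} involves neither $L$ nor $r$.
So, with probability at least $1-\delta$, every $f\in\mathfrak R_K$ and every Lipschitz $\varphi$ satisfy
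\begin{align*}
|\hat R_\varphi(f;S)-R_\varphi(f)|\le\mathrm{Lip}(\varphi)\,\kappa\|f\|_K\sqrt{\frac{2\log(C/\delta)}{\alpha(1-\alpha)m}}.
\end{align*}
There is no separate complexity term, and both $f$ and $\varphi$ may depend on the data.
Taking the $\rho$-margin loss, for which $\mathrm{Lip}(\varphi)=1/\rho$, gives a margin bound for all $\rho>0$ at once.
\end{remark}

\begin{remark}
For fixed $m$, the exponent $mI_\alpha(x)$ is largest at $\alpha=1/2$, because $\alpha\Lambda(s/\alpha)$ is convex in $\alpha$.
This agrees with~\cite{kimura}.
For fixed $m^+$, the exponent increases with $m^-$, because $m^-\Lambda(s/m^-)$ decreases.
The optimum $1-\alpha=2/3$ in Remark~3 of~\cite{kimura} is therefore an artifact of the bound used there.
\end{remark}

\section{RKHS bound for recombined negatives}
In practice the negatives are assembled from the positives, so the two samples are dependent.

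\begin{definition}[In-batch recombination]
Let $(\mathcal X_i,\mathcal Y_i)$, $i\le m^+$, be i.i.d.\ with law $p^+$, and split the indices into fixed batches of equal size $b\ge2$.
The negatives are all pairs $(\mathcal X_i,\mathcal Y_j)$ with $i\ne j$ in the same batch.
Thus $m^-=(b-1)m^+$, and $p^-$ is the product of the marginals of $p^+$.
\end{definition}

Put $v_*\coloneqq\max_{0\le p\le1}p(1-p)(2+4p)^2=(9+6\sqrt3)/4\approx4.848$.
The maximum is attained at $p_*=(1+\sqrt3)/4$.
The next lemma is a relative of Bell's problem of maximizing the degree variance of a graph~\cite{bell}.

\begin{lemma}\label{lem:ext}
If $U,U'$ are i.i.d.\ with mean $0$ and variance $1$, then $F\coloneqq\E|U|+\E|U+U'|\le\sqrt{v_*}$.
\end{lemma}
\begin{proof}
Replacing $U$ by $-U$ if necessary, assume $p=\PP[U\ge0]\ge1/2$.
Put $q=1-p>0$ and $a=\E\max\{U,0\}/\sqrt{pq}$.
Let $A,B$ be independent, with the laws of $U$ given $U\ge0$ and of $-U$ given $U<0$.
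Splitting by signs gives
\begin{align*}
F=4a\sqrt{pq}+2pq\,\E|A-B|,\qquad 1=a^2+p\operatorname{Var}A+q\operatorname{Var}B.
\end{align*}
So $a\le1$ and $pq\,\E(A-B)^2\le a^2(p-q)^2+p(1-a^2)$.
With $\beta=p-(p-q)^2=q(4p-1)\le9/16$, this yields
\begin{align*}
F\le\sqrt{pq}\,\Big(4a+2\sqrt{p-\beta a^2}\Big).
\end{align*}
If $p\ge0.65$, the derivative of the bracket in $a\in[0,1]$ is at least $4-2\beta/(p-q)>0$.
Setting $a=1$ gives $F^2\le pq(2+4p)^2\le v_*$.
If $p\le0.65$, Cauchy--Schwarz gives
\begin{align*}
F^2\le p^2q\Big(\frac{16}\beta+4\Big)=\frac{16p^2}{4p-1}+4p^2q\le4.225+\frac{16}{27}<v_*,
\end{align*}
because $16p^2/(4p-1)$ increases for $p\ge1/2$.\qed
\end{proof}

We use Bousquet's inequality~\cite{bousquet} in the following form.
Let $\Xi$ be the supremum, over a countable class, of sums of $J$ i.i.d.\ centered variables that are bounded by $1$ and have variance at most $v$.
Then $\log\E e^{\lambda(\Xi-\E\Xi)}\le(Jv+2\E\Xi)(e^\lambda-1-\lambda)$ for $\lambda\ge0$.
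By Chernoff's method, a bound $w(e^\lambda-1-\lambda)$ of this kind gives a deviation of at most $\sqrt{2wx}+x/3$ with probability at least $1-e^{-x}$.

\begin{theorem}[RKHS bound for recombined negatives]\label{thm:rec}
Under in-batch recombination, for any $x>0$, with probability at least $1-e^{-x}$,
\begin{align}\label{eq:rec}
\frac{\Delta(S)}{L\kappa r}\le\sqrt{2x\Big(\frac{v_*}{m^+}+\frac{0.56}{m^-}\Big)}+\frac{C}{\sqrt{m^+}}+C\Big(\frac{x}{m^+}\Big)^{2/3}.
\end{align}
Conversely, for each fixed $b$, the factor multiplying $2x$ cannot be replaced by $v/m^+$ with $v<v_*+\frac{3}{8(b-1)}$, even for one fixed function and loss.
So $v_*$ is optimal, and the whole factor is within $4\%$ of optimal for every $b$.
\end{theorem}
\begin{proof}
Write $n=m^+$.
For $2\le k\le b$, let $T_k(h,h')$ be the statistic $T(h,h')$ computed from $k$ positives and their $k(k-1)$ recombinations.
It is centered and bounded by $4$.

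First, we bound its variance.
Let $g_1,g_2$ be the first and second Hoeffding projections of the symmetric kernel $g=\frac12[h'(\mathcal X_1,\mathcal Y_2)+h'(\mathcal X_2,\mathcal Y_1)]$.
Put $H=h-\int h\,dp^++2g_1$.
With $L^2$ norms, orthogonality gives
\begin{align}\label{eq:var}
k\operatorname{Var}T_k=\|H\|^2+\frac{2\|g_2\|^2}{k-1},\qquad 2\|g_1\|^2+\|g_2\|^2\le1.
\end{align}
If $\|H\|>0$, put $U=H(Z_1^+)/\|H\|$ and $U'=H(Z_2^+)/\|H\|$.
Since $|h|,|g|\le1$, Lemma~\ref{lem:ext} gives
\begin{align*}
\|H\|=\E[Uh(Z_1^+)]+\E[(U+U')g]\le\sqrt{v_*}.
\end{align*}
Also $\|H\|\le1+2\|g_1\|$, so $2\|g_2\|^2\le2-\max\{\|H\|-1,0\}^2$.
The resulting bound on $k\operatorname{Var}T_k$ increases with $\|H\|$, and $2-(\sqrt{v_*}-1)^2<0.56$.
Hence $k\operatorname{Var}T_k\le v_k\coloneqq v_*+0.56/(k-1)$.

Next, we use Hoeffding's averaging device~\cite{hoeffding}.
Permute each batch and cut $\lfloor b/k\rfloor$ disjoint blocks of size $k$ from it.
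This gives $J=(n/b)\lfloor b/k\rfloor$ independent blocks, and $Jk\ge n/2$.
Let $\bar T$ be the mean of their statistics $T_k$.
Then $T$ is the average of $\bar T$ over the permutations.
By Jensen's inequality, the moment generating function of $\sup T$ is at most that of $\sup\bar T$ at nonnegative arguments.

The part of $\bar T$ involving $h$ is an empirical process on $Jk$ i.i.d.\ points.
The part involving $h'$ is an average of empirical processes on $J\lfloor k/2\rfloor$ i.i.d.\ points, obtained by pairing indices inside the blocks.
So $\E\sup\bar T\le C/\sqrt n$ by Lemma~\ref{lem:mean}.
Apply Bousquet's inequality to $\Xi=J\sup\bar T/4$, and bound the cross term by the inequality of arithmetic and geometric means.
By Lemma~\ref{lem:red}, with probability at least $1-e^{-x}$,
\begin{align*}
\frac{\Delta(S)}{L\kappa r}\le\sqrt{\frac{2xv_k}{Jk}}+\frac C{\sqrt n}+\frac{Ckx}n.
\end{align*}

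Put $y=(x/n)^{1/6}$.
If $y\ge1/4$, then \eqref{eq:rec} follows from $\Delta(S)\le4L\kappa r$, so assume $y<1/4$.
If $b\le y^{-2}$, take $k=b$. Then $Jk=n$ and $kx/n\le y^4$.
Otherwise take $k=\lceil1/y\rceil$.
Then $Jk\ge(1-2y)n$, $v_k\le v_*+y$ and $kx/n\le2y^5$, so the first term is at most $\sqrt{2xv_*/n}+Cy^4$.
This proves \eqref{eq:rec}.

Finally, let $\mathcal X_i=\mathcal Y_i$ be a singleton whose element has an atomless law, and let $A$ be a set of probability $p_*$ under this law.
Use \eqref{eq:ex} with
\begin{align*}
\chi(\{z\},\{z\})=2\cdot1_A(z)-1,\qquad \chi(\{z\},\{z'\})=1-2\cdot1_A(z)1_A(z')\quad(z\ne z').
\end{align*}
For $T(\chi,-\chi)$ we have $H=(2+4p_*)(1_A-p_*)$ and $g_2=2(1_A-p_*)\otimes(1_A-p_*)$.
So $\|H\|^2=v_*$ and $\|g_2\|^2=3/16$.
By \eqref{eq:var} and the central limit theorem over the batches, $\sqrt n\,T(\chi,-\chi)$ is asymptotically normal with variance $v_*+\frac3{8(b-1)}$.
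Letting $n\to\infty$ and then $x\to\infty$ rules out any smaller $v$.\qed
\end{proof}

\begin{remark}
Bounded differences give the variance factor $9/m^+$ here, since one observation enters a fraction $1/m^+$ of the positives and $2/m^+$ of the negatives.
For independent negatives, the factor in Theorem~\ref{thm:main} is $1/m^++1/m^-$.
In worst-case variance, unlimited recombination is thus worth only $m^+/(v_*-1)\approx0.26\,m^+$ independent negatives.
\end{remark}

\section{Conclusion and Discussion}
For independent negatives, we determined the worst-case tail of the generalization error over an RKHS ball up to a constant factor, and found it to be that of a single function.
For recombined negatives, we determined the leading variance constant.
Several questions remain.
\begin{itemize}
\item Numerical constants. The prefactor produced by our proof of Theorem~\ref{thm:main} is large, so the gain over the shifted bound appears only at high confidence levels. We do not know the best prefactor.
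\item Very large errors. For $\epsilon>L\kappa r$ we prove the upper bound in Theorem~\ref{thm:main}(iii), but no matching lower bound.
\item Particular kernels. Our lower bounds use antipodal feature vectors. Smaller bounds are possible for kernels without them, such as the Gaussian kernel.
\end{itemize}

\end{document}
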